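\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Assumption}{Assumption}[section]
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\avg}{avg}

\begin{document}
\title[Optimal play does not stop at singular points]{Optimal play does not stop at singular points for almost every running reward: obstacle problems and Dynkin games without ellipticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Dynkin games, degenerate diffusions, free boundary, generic regularity, smooth fit}
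\subjclass[2020]{Primary 60G40, 35R35; Secondary 35K65, 91A15}

\begin{abstract}
We study finite-horizon Dynkin games with a constant running reward $\lambda$, for a diffusion with Lipschitz coefficients in any dimension. No ellipticity or bracket condition is imposed. The pay-offs are bounded and Lipschitz, and the obstacles are strictly ordered and sufficiently smooth. For each starting point and almost every $\lambda$, the following holds almost surely when a player stops strictly between the initial time and the horizon. Smooth fit holds at the stopping point in all directions of space and time. If waiting has a positive cost there, the point is regular in the sense of Caffarelli, and the stopping boundary near it is a Lipschitz hypersurface transversal to the noise. If, in addition, the coefficients and the cost of waiting are $C^{1,1}$ in space and the value is semi-convex in space, as in optimal stopping with smooth data, then for almost every $\lambda$ the diffusion visits each compact set of singular points of the maximizer's boundary only finitely many times.
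\end{abstract}

\maketitle

\section{Introduction}

In \cite{BS}, Bayraktar and S\^{\i}rbu solve Dynkin games for possibly degenerate diffusions by a stochastic version of Perron's method. Under viscosity comparison, the value is the unique viscosity solution of a double obstacle problem, and each player should stop on first reaching his contact set. Their argument is designed to need no smoothness. It identifies the contact sets only as closed sets.

The present paper describes these sets \emph{at the place where the game actually ends}. One expects a hypersurface across which the value and the obstacle fit smoothly. This can fail even for Brownian motion and analytic data, because the game may end at a singular point of the free boundary (Remark \ref{rem:sharp}). We prove that such a failure is exceptional, however degenerate the diffusion is. Theorem \ref{thm:game} says that, for Lipschitz coefficients and sufficiently smooth, strictly ordered obstacles (Assumption \ref{ass}), \emph{for each starting point and almost every constant running reward, optimal play almost surely does not arrive at a singular point}. Following the usual convention, the words ``regular'' and ``singular'' are reserved for points where waiting has a positive cost. Stopping at points of zero cost cannot be excluded in general, and we exclude it under an explicit condition on the data.

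There are two established approaches to stopping boundaries.

1. The analytic approach starts from Caffarelli's division of the free boundary into regular and singular points \cite{C77,C98}; see \cite{CPS} for the heat operator. Schaeffer \cite{Sch} conjectured that singular points are generically absent in the classical obstacle problem. Monneau \cite{Mo} proved this in the plane. Figalli, Ros-Oton and Serra \cite{FRS1} proved that the singular set in $\R^n$ is generically $\mathcal H^{n-4}$-null, and studied the Stefan problem in \cite{FRS2}. These results use monotonicity formulas for the Laplace and heat operators. For the degenerate Kolmogorov operator, the classification of points and the study of the regular ones are recent \cite{Bo,Ny,JKO}.

2. The probabilistic approach compares the stochastic flows from nearby points. It gives Lipschitz boundaries under structural conditions on the pay-off \cite{DS}, and a $C^1$ value function once the boundary is known to be probabilistically regular \cite{DP}. Such conditions are then checked model by model; see \cite{DGV} for a degenerate Dynkin game.

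We answer a question of the first kind with tools of the second kind, measuring the singular set by the law of the stopped process. For the Laplacian, \cite{FRS1} gives a much smaller singular set than we do. What is new here, to our knowledge, is a generic regularity theorem that needs no ellipticity, bracket condition, monotonicity in time or convexity. The last point matters for games, whose values need not be semi-convex.

The conceptual contribution is \emph{a test for regularity that looks at a single point} (Theorem \ref{thm:test}). Raise the running reward by $\eps$. If the value at a boundary point of positive cost lifts off the obstacle by only $O(\eps^2)$, along some sequence $\eps\downarrow0$, then the point is regular. The lift-off is controlled by $\eps$ times the additional time the player would now wait. The expected waiting time is monotone in the reward, so it is differentiable almost everywhere, and the stopping point passes the test almost surely. The technical contribution is the proof of the test, which rests on estimating every error in units of the expected waiting time (Lemmas \ref{lem:key} and \ref{lem:survival}).

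Several ideas are borrowed. The use of an ordered family of solutions to remove singular points comes from \cite{Mo,FRS1}. The passage from a half-space blow-up to a cone of monotonicity is Caffarelli's (see \cite[Chapter 4]{PSU}), and comparisons between directional derivatives of the value appear in \cite{DS}. The function $\Gamma$ of Section \ref{sec:os} is a Gittins index \cite{Wh}. The only results on free boundaries that we use are the two classical facts (F1) and (F2) below.

\section{The set-up and main results}

Fix $T>0$ and a $d'$-dimensional Brownian motion $W$. Stopping times always refer to its augmented filtration. For $(s,x)\in[0,T)\times\R^d$ consider
$$dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dW_t,\qquad X_s=x,$$
and set $L_t=b\cdot\nabla_x+\frac12\mathrm{Tr}(\sigma\sigma^T\nabla_x^2)$.

\begin{Assumption}\label{ass}
The coefficients $b,\sigma$ are Lipschitz in $(t,x)$. The obstacles $l,u$ and the terminal pay-off $g$ are bounded and Lipschitz, with $l<u$ for $t<T$ and $l(T,\cdot)\le g\le u(T,\cdot)$. On $(0,T)\times\R^d$ the obstacles are $C^{1,2}$, and
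$$f:=-(\partial_t+L_t)l,\qquad \tilde f:=(\partial_t+L_t)u$$
are locally Lipschitz.
\end{Assumption}

Given $\lambda\in\R$, the maximizer and the minimizer choose stopping times $\tau$ and $\rho$ with values in $[s,T]$. The expected pay-off is
$$\E\Big[\lambda(\tau\wedge\rho-s)+\I_{\{\tau<\rho\}}l(\tau,X_\tau)+\I_{\{\rho\le\tau,\,\rho<T\}}u(\rho,X_\rho)+\I_{\{\tau=\rho=T\}}g(X_T)\Big].$$
Up to the constant $\lambda s$, this is the game of \cite{BS} with data $l+\lambda t$, $u+\lambda t$, $g+\lambda T$. Viscosity comparison is standard for Lipschitz coefficients \cite{CIL}. By \cite[Theorem 2.2]{BS}, the game has a continuous value $v_\lambda$, and the first entry times into $\{v_\lambda=l\}$ and $\{v_\lambda=u\}$, capped at $T$, are optimal. We denote them by $\tau^*_\lambda$ and $\rho^*_\lambda$. The maximizer's \emph{cost of waiting} is $f-\lambda$, and the minimizer's is $\tilde f+\lambda$.

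\subsection{Stochastic solutions and regular points}
Our arguments are local and give time no special role. We therefore consider a diffusion
$$dZ_t=b(Z_t)\,dt+\sigma(Z_t)\,dW_t,\qquad t\ge0,$$
in $\R^n$ with Lipschitz coefficients. In the game, $Z$ is the time-space process and $n=1+d$.

\begin{Definition}\label{def:family}
Let $O\subset\R^n$ be open, let $I$ be an open interval and let $f$ be locally Lipschitz on $O$. An ordered family of stochastic solutions consists of functions $w_\lambda:O\to[0,\infty)$, $\lambda\in I$, with the following properties.
\begin{enumerate}
\item $w_\lambda(z)$ is locally Lipschitz in $(z,\lambda)$ and non-decreasing in $\lambda$.
\item Set $S_\lambda:=\{w_\lambda=0\}$ and $\tau_\lambda:=\inf\{t\ge0:Z_t\in S_\lambda\}$. If $Z_0=z$ and $\theta$ is a bounded stopping time up to which $Z$ stays in a fixed compact subset of $O$, then
\begin{align}
w_\lambda(z)&\ge\E\Big[w_\lambda(Z_\theta)-\int_0^\theta(f(Z_t)-\lambda)\,dt\Big],\label{super}\\
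w_\lambda(z)&=\E\Big[w_\lambda(Z_{\theta\wedge\tau_\lambda})-\int_0^{\theta\wedge\tau_\lambda}(f(Z_t)-\lambda)\,dt\Big].\label{mart}
\end{align}
\end{enumerate}
\end{Definition}

\begin{Lemma}\label{lem:game}
Under Assumption \ref{ass}, for any $\lambda_1<\lambda_2$ the functions $w_\lambda=v_\lambda-l$, $\lambda\in(\lambda_1,\lambda_2)$, form an ordered family on $O=\{0<t<T,\ v_{\lambda_2}<u\}$.
\end{Lemma}
\begin{proof}
Clearly $0\le v_\mu-v_\lambda\le T(\mu-\lambda)$ for $\lambda\le\mu$. Rescale $[s,T]$ to $[0,1]$. The drift and the volatility are multiplied by $T-s$ and $\sqrt{T-s}$, and the class of stopping times no longer depends on $s$. The expected pay-off is then locally Lipschitz in $(s,x,\lambda)$ for $s<T$, uniformly in the stopping times. This gives (i).

By \cite[Lemma 2.3 and Theorem 2.2]{BS} and Dini's theorem, $v_\lambda+\lambda t$ is a locally uniform limit of stochastic super-solutions, and also of stochastic sub-solutions. Hence $v_\lambda(t,X_t)+\lambda t$ is a super-martingale until the process leaves a compact subset of $\{v_\lambda<u\}$. It is a sub-martingale until the process leaves a compact subset of $\{v_\lambda>l\}$, and so, by continuity, until $\tau_\lambda^*$. Subtracting It\^o's formula for $l$ gives (ii).
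\end{proof}

Boundaries are taken relative to $O$. We write $\Lip(w;A)$ for the Lipschitz constant of $w$ on $A$. We say that \emph{smooth fit} holds at $z_0\in S_\lambda$ if
$$\Lip(w_\lambda;B(z_0,\delta))\to0\quad\text{as }\delta\downarrow0.$$
This is a statement about all directions of $\R^n$, including those without noise.

\begin{Definition}\label{def:regular}
Let $z_0\in\partial S_\lambda$ with $f(z_0)>\lambda$. The point $z_0$ is regular if there is a unit vector $e\in\R^{d'}$, with $\sigma(z_0)e\neq0$, such that
\begin{enumerate}
\item $w_\lambda(z_0+\sigma(z_0)y)=(f(z_0)-\lambda)(e\cdot y)_+^2+o(|y|^2)$ as $y\to0$;
\item near $z_0$, $w_\lambda$ is non-decreasing in all directions of an open cone containing $\sigma(z_0)e$, so that $\partial S_\lambda$ is a Lipschitz graph in the direction $\sigma(z_0)e$;
\item near $z_0$, $\sqrt{w_\lambda}$ is Lipschitz and comparable to $\dist(\cdot,S_\lambda)$.
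\end{enumerate}
Otherwise $z_0$ is singular.
\end{Definition}

Property (i) is Caffarelli's half-space blow-up, taken in the directions of the noise. We call $t>0$ an \emph{arrival time} at $S_\lambda$ if $Z_t\in S_\lambda$ and $Z$ lies in $O\setminus S_\lambda$ during some interval $[t-\delta,t)$. Here is the main result.

\begin{Theorem}[Generic regularity]\label{thm:main}
Let $(w_\lambda)$ be an ordered family and fix the law of $Z_0$. For Lebesgue almost every $\lambda\in I$, almost surely, the following hold at every arrival time $t$ at $S_\lambda$.
\begin{enumerate}
\item Smooth fit holds at $Z_t$.
\item Either $Z_t$ is a regular point, or $f(Z_t)=\lambda$.
\item If $f\in C^{1,1}_{loc}(O)$ and $Z$ almost surely spends zero time in $\{\sigma^T\nabla f=0\}$, then $Z_t$ is a regular point.
\end{enumerate}
\end{Theorem}

\begin{Theorem}[Dynkin games]\label{thm:game}
Let Assumption \ref{ass} hold and fix $(s,x)$. For almost every $\lambda\in\R$, almost surely on $\{s<\tau^*_\lambda<T\}$, conclusions {\rm(i)--(iii)} of Theorem \ref{thm:main} hold for $v_\lambda-l$ at the point $(\tau_\lambda^*,X_{\tau_\lambda^*})$. The same is true with $(\tau_\lambda^*,v_\lambda-l,f,\lambda)$ replaced by $(\rho_\lambda^*,u-v_\lambda,\tilde f,-\lambda)$.
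\end{Theorem}

Both are derived from part (a) of the next theorem, which is valid for every $\lambda$.

\begin{Theorem}[Tests for regularity]\label{thm:test}
Let $(w_\lambda)$ be an ordered family and $z_0\in\partial S_\lambda$. Assume one of the following:
\begin{itemize}
\item[(a)] $\liminf_{\eps\downarrow0}\eps^{-2}w_{\lambda+\eps}(z_0)<\infty$;
\item[(b)] near $z_0$, $S_\lambda$ contains an open cone with vertex $z_0$ whose axis is in the range of $\sigma(z_0)$.
\end{itemize}
Then smooth fit holds at $z_0$. If $f(z_0)>\lambda$, then $z_0$ is regular.
\end{Theorem}

\begin{Remark}\label{rem:sharp}{\rm
The restrictions in Theorem \ref{thm:game} are needed.

1. Let $X=(x_1+W,x_2)$, $l=-\sin^2x_1-t\sin x_2$, $u=1-t\sin x_2$ and $g=-T\sin x_2$. Where $\sin x_2=\lambda$ we have $v_\lambda-l=\sin^2x_1$. The zeros of this function are singular points, with cost of waiting $1$, and they are reached with positive probability. Thus exceptional values of $\lambda$ exist, and they can depend on the starting point.

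2. Let $l=-t^2/2$, $g=l(T)$, and let $u$ be a large constant. For $s<\lambda<T$ the game ends at time $\lambda$, where $f=\lambda$. Thus the second alternative in (ii) can occur for an interval of rewards.}
\end{Remark}

\begin{Remark}{\rm
If $X_t$ has a density for all $t>s$ and all $(s,x)$, then one null set of rewards works in (i) and (ii) for all starting points. Indeed, apply Theorem \ref{thm:main} with Gaussian initial laws at rational times, and use the Markov property. In this case the occupation condition in (iii) holds as soon as $\{\sigma^T\nabla f=0\}$ is Lebesgue null.}
\end{Remark}

\subsection{Estimates in units of the waiting time}
A \emph{cell} is a pair $(U,J)$, where $J\subset I$ is a compact interval and $U$ is an open ball of radius $R\le1$ whose concentric triple $3U$ has closure in $O$. The cell is \emph{positive} if $f>\max J$ on $\overline{3U}$.

When working in a cell, we compose $b,\sigma,f,w_\lambda$ with the nearest-point projection onto $\overline{3U}$. They become bounded and globally Lipschitz, the order is preserved, and \eqref{super}, \eqref{mart} remain valid while $Z$ is in $\overline{3U}$. Positive constants $c,C$ depend only on the cell and the data, unless indicated otherwise. For $Z_0=z\in U$ set
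$$\theta:=1\wedge\inf\{t:Z_t\notin2U\},\qquad m_\lambda(z):=\E[\theta\wedge\tau_\lambda].$$
It\^o's formula for $t+|Z_t-z|^2$, stopped at $\theta\wedge\tau_\lambda$, gives
\begin{equation}\label{escape}
\PP(\tau_\lambda>\theta)\le Cm_\lambda(z).
\end{equation}

We use the following consequence of the Burkholder--Davis--Gundy and Gronwall inequalities. Let $\vartheta$ be a bounded stopping time. Let $\Xi$ be an It\^o process with $\Xi_0=0$, whose drift and volatility are bounded by $C(Q_t+|\Xi_t|)$ up to $\vartheta$. Then
\begin{equation}\label{gronwall}
\E\sup_{t\le\vartheta}|\Xi_t|^q\le C\,\E\int_0^\vartheta Q_t^q\,dt,\qquad q=2,4,
\end{equation}
with a constant that also depends on the bound for $\vartheta$. In particular, let $Z'$ start from $z'$ and be driven by the same $W$, and put $D=Z'-Z$. For $\vartheta\le1$,
\begin{equation}\label{flow}
\E\sup_{t\le\vartheta}|D_t-D_0|^q\le C|D_0|^q\,\E\vartheta,\qquad q=2,4.
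\end{equation}
The factor $\E\vartheta$ is essential below.

\begin{Lemma}\label{lem:key}
Let $(U,J)$ be a cell, $z\in U$, $|z'-z|\le R/2$, and $\lambda\le\mu$ in $J$. For every stopping time $\theta'\le\theta$,
\begin{equation}\label{twopoint}
\begin{split}
w_\mu(z')-w_\lambda(z)\ge{}&\E\big[w_\lambda(Z'_{\theta'})-w_\lambda(Z_{\theta'});\ \tau_\lambda>\theta'\big]\\
&+(\mu-\lambda-C|z'-z|)\,\E[\theta'\wedge\tau_\lambda].
\end{split}
\end{equation}
Moreover, there is a constant $\Lambda$ such that
\begin{align}
w_\mu(z')-w_\lambda(z)&\ge(\mu-\lambda-\Lambda|z'-z|)\,m_\lambda(z),\label{key}\\
w_\mu(z)-w_\lambda(z)&\le\Lambda(\mu-\lambda)\,m_\mu(z).\label{upper}
\end{align}
\end{Lemma}
\begin{proof}
Let $\vartheta=\theta'\wedge\tau_\lambda$ and $\zeta=\inf\{t:|D_t|\ge R\}$. Up to $\vartheta\wedge\zeta$, the process $Z'$ stays in $\overline{3U}$, so \eqref{super} applies to it. By \eqref{flow}, $\PP(\zeta\le\vartheta)\le C|D_0|^2\E\vartheta$. Therefore
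\begin{equation}\label{superprime}
w_\mu(z')\ge\E\Big[w_\mu(Z'_\vartheta)-\int_0^\vartheta(f(Z'_t)-\mu)\,dt\Big]-C|D_0|^2\,\E\vartheta.
\end{equation}
This inequality holds for every $\mu\in J$ and every stopping time $\vartheta\le\theta$.

Subtract \eqref{mart}, using $w_\mu\ge w_\lambda\ge0$ and the fact that $w_\lambda(Z_\vartheta)=0$ on $\{\tau_\lambda\le\theta'\}$. Since $\vartheta^2\le\vartheta$, the Cauchy--Schwarz inequality and \eqref{flow} give $\E\int_0^\vartheta|D_t|\,dt\le C|D_0|\E\vartheta$. This proves \eqref{twopoint}.

For $\theta'=\theta$, the same argument and \eqref{escape} give $\E[|D_\theta|;\tau_\lambda>\theta]\le C|D_0|m_\lambda(z)$, and \eqref{key} follows.

Finally, apply \eqref{mart} to $w_\mu$ and \eqref{super} to $w_\lambda$, both at $\theta\wedge\tau_\mu$. Both functions vanish on $S_\mu$, so
$$w_\mu(z)-w_\lambda(z)\le C(\mu-\lambda)\PP(\tau_\mu>\theta)+(\mu-\lambda)m_\mu(z).$$
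Now \eqref{escape} gives \eqref{upper}.
\end{proof}

The next lemma conditions the diffusion on reaching scale $r$ without being stopped. This event may be very unlikely, but the constants do not depend on its probability.

\begin{Lemma}\label{lem:survival}
Let $(U,J)$ be a positive cell, $\lambda\in J$ and $w=w_\lambda$. Let $z\in U$ and $0<w(z)<r^2\le R^2$. Set
$$\theta_r:=\inf\{t:\ t+|W_t|^2+|Z_t-z|^2+w(Z_t)\ge r^2\},\qquad p:=\PP(\tau_\lambda>\theta_r).$$
Then $\theta_r\le\theta$, $p>0$ and $\E[\theta_r\wedge\tau_\lambda]\le Cr^2p$. If $\hE$ denotes expectation conditional on $\{\tau_\lambda>\theta_r\}$, then
\begin{gather*}
\hE\,w(Z_{\theta_r})\ge cr^2,\qquad \hE|Z_{\theta_r}-z-\sigma(z)W_{\theta_r}|\le Cr^2,\\
\hE|D_{\theta_r}-D_0|\le Cr|D_0|.
\end{gather*}
\end{Lemma}
\begin{proof}
Clearly $\theta_r\le\theta$. Let $\vartheta=\theta_r\wedge\tau_\lambda$ and $A=\E w(Z_\vartheta)$. By \eqref{mart} and the positivity of the cell,
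$$w(z)+c\,\E\vartheta\le A\le r^2p.$$
So $p>0$ and $\E\vartheta\le Cr^2p$. By the definition of $\theta_r$ and It\^o's formula,
$$r^2p\le\E\big[\vartheta+|W_\vartheta|^2+|Z_\vartheta-z|^2\big]+A\le C\E\vartheta+A\le CA.$$
Since $A=p\,\hE w(Z_{\theta_r})$, this is the first conditional estimate.

Up to $\vartheta\le r^2$, the process $N_t=Z_t-z-\sigma(z)W_t$ has bounded drift and volatility at most $Cr$. Hence $\E|N_\vartheta|^2\le Cr^2\E\vartheta\le Cr^4p$. Similarly, \eqref{flow} gives $\E|D_\vartheta-D_0|^2\le Cr^2p|D_0|^2$. Divide by $p$ and take square roots.
\end{proof}

\subsection{Blow-ups along the noise}
In this subsection $(U,J)$ is a positive cell.

\begin{Lemma}\label{lem:slice}
Let $w=w_\lambda$, $\lambda\in J$, and $z\in U$. The function $y\mapsto w(z+\sigma(z)y)$ is differentiable at $0$. Denote its gradient there by $Vw(z)$. There is $r_0>0$ such that, for $|y|\le r_0$ and $0<r\le r_0$,
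\begin{gather}
w(z+\sigma(z)y)\le C(w(z)+|y|^2),\qquad |Vw(z)|\le C\sqrt{w(z)},\label{growth}\\
\Big|Vw(z)-\frac{d'}{r^2}\avg_{|y|=r}\ y\,w(z+\sigma(z)y)\Big|\le Cr.\label{poisson}
\end{gather}
\end{Lemma}
\begin{proof}
Put $\phi(y)=w(z+\sigma(z)y)$. For small $r$, let $H_r\ge0$ be the harmonic function in the ball $B_r\subset\R^{d'}$ with boundary values $\phi$. Fix $|y|<r$, start $Z$ from $z+\sigma(z)y$, and let $\gamma$ be the exit time of $y+W$ from $B_r$. Since $\E\gamma^k\le C_kr^{2k}$, the Burkholder--Davis--Gundy inequality gives successively
\begin{equation}\label{freeze}
\E\sup_{t\le\gamma}|Z_t-z|^4\le Cr^4,\qquad \E\sup_{t\le\gamma}|Z_t-z-\sigma(z)(y+W_t)|^2\le Cr^4.
\end{equation}
Let $\gamma'=\gamma\wedge\theta$, so that $\PP(\gamma'<\gamma)\le Cr^4$. We have $w(Z_{\gamma'})\ge w(Z_{\gamma'\wedge\tau_\lambda})$. Thus \eqref{super} and \eqref{mart} yield
\begin{equation}\label{sandwich}
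0\le\E\int_0^{\gamma'\wedge\tau_\lambda}(f(Z_t)-\lambda)\,dt\le\E w(Z_{\gamma'})-w(Z_0)\le\E\int_0^{\gamma'}(f(Z_t)-\lambda)\,dt.
\end{equation}
As $w$ is Lipschitz, \eqref{freeze} and \eqref{sandwich} show that $|\phi-H_r|\le Cr^2$ in $B_r$. Harnack's inequality for $H_{2|y|}$ gives the first bound in \eqref{growth}.

For $r/2\le r'\le r$, the harmonic function $H_r-H_{r'}$ is $O(r^2)$ in $B_{r'}$. Its gradient is therefore $O(r)$ and its Hessian is $O(1)$ in $B_{r'/2}$. Summing over dyadic scales, $\nabla H_r(0)$ converges to a vector $Vw(z)$ with error $O(r)$, and $|\nabla^2H_r|\le C|\log r|$ in $B_{r/2}$. Hence
$$\phi(y)=\phi(0)+Vw(z)\cdot y+O\big(|y|^2\big|\log|y|\big|\big).$$
The second term on the left of \eqref{poisson} is $\nabla H_r(0)$, so \eqref{poisson} holds. It gives $|Vw(z)|\le C(w(z)/r+r)$, and optimizing over $r\le r_0$ completes \eqref{growth}.
\end{proof}

Fix $z_0\in U$ and $\lambda\in J$, and write $\sigma_0=\sigma(z_0)$ and $F_0=f(z_0)-\lambda>0$. A \emph{global solution} is a function $\Phi\ge0$ on $\R^{d'}$, of at most quadratic growth, such that $\frac12\Delta\Phi=F_0\I_{\{\Phi>0\}}$. We need two facts about global solutions with $0\in\partial\{\Phi>0\}$. They are due to Caffarelli \cite{C98}; see also \cite[Chapters 3 and 5]{PSU}.
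\begin{itemize}
\item[(F1)] $\Phi$ is convex.
\item[(F2)] Along some sequence $a\downarrow0$, the functions $a^{-2}\Phi(ay)$ converge locally uniformly, either to a non-zero quadratic polynomial or to $F_0(e\cdot y)_+^2$ with $|e|=1$.
\end{itemize}

\begin{Lemma}\label{lem:blowup}
Let $r_k\downarrow0$, $\lambda_k\to\lambda$ in $J$, and $w_k=w_{\lambda_k}$. Assume that $w_k(z_0)=O(r_k^2)$ and $\Lip(w_k;B(z_0,\sqrt{r_k}))\to0$. Then a subsequence of
$$\Phi_k(y):=r_k^{-2}w_k(z_0+r_k\sigma_0y)$$
converges locally uniformly to a global solution $\Phi$. If $\lambda_k\equiv\lambda$ and $z_0\in\partial S_\lambda$, then $0\in\partial\{\Phi>0\}$.
\end{Lemma}
In the last case we call $\Phi$ a \emph{blow-up} of $w_\lambda$ at $z_0$.
\begin{proof}
By \eqref{growth}, $\Phi_k(y)\le C(\Phi_k(0)+|y|^2)$ for $r_k|y|\le r_0$. At $z=z_0+r_k\sigma_0y\in U$, the slope of $w_k$ in a direction $\sigma_0e$, $|e|=1$, is at most $|Vw_k(z)|+C|\sigma(z)-\sigma_0|$. By \eqref{growth} this is $O(r_k(1+|y|))$. So the $\Phi_k$ are locally equi-Lipschitz, and a subsequence converges to some $\Phi\ge0$ of at most quadratic growth.

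Fix $y$ and $a>0$. Start $Z$ from $z_0+r_k\sigma_0y$, and let $\gamma$ be the exit time of $W$ from $B_{ar_k}$. By \eqref{freeze}, applied at $z_0$, the variables
$$\sup_{t\le\gamma}\big|r_k^{-2}w_k(Z_t)-\Phi_k(y+W_t/r_k)\big|$$
are bounded in $L^2$. They tend to $0$ in probability, by the assumption on the Lipschitz constants. Dividing \eqref{sandwich} by $r_k^2$, we obtain
$$0\le\avg_{\partial B(y,a)}\Phi-\Phi(y)\le F_0a^2/d'.$$
If $\Phi>0$ on $\overline{B(y,a)}$, then $\PP(\tau_{\lambda_k}\le\gamma)\to0$, and the second inequality is an equality. Thus $0\le\frac12\Delta\Phi\le F_0$, with $\frac12\Delta\Phi=F_0$ in $\{\Phi>0\}$. In particular $\Phi\in W^{2,2}_{loc}$, so $\Delta\Phi=0$ almost everywhere on $\{\Phi=0\}$. Hence $\Phi$ is a global solution.

For the last claim, apply Lemma \ref{lem:survival} with $r=ar_k$ at a point $z\notin S_\lambda$ very close to $z_0$. For large $k$ it gives
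$$cr^2\le\hE w_\lambda(Z_{\theta_r})\le\sup_{|y|\le r}w_\lambda(z+\sigma(z)y)+Cr^2\Lip(w_\lambda;B(z_0,\sqrt{r_k})).$$
Letting $z\to z_0$ and then $k\to\infty$, we find $\sup_{B_a}\Phi\ge ca^2$ for all $a>0$. Also $\Phi(0)=0$.
\end{proof}

\begin{Lemma}\label{lem:thick}
Suppose that smooth fit holds at $z_0\in\partial S_\lambda$ and that some blow-up of $w=w_\lambda$ at $z_0$ vanishes on a non-empty open set. Then $z_0$ is regular.
\end{Lemma}
\begin{proof}
{\bf Step 1.} \emph{A half-space profile.} By (F1), the zero set of the blow-up contains a truncated open cone with vertex $0$. This excludes the polynomial case in (F2). A diagonal argument gives a unit vector $e$ and a sequence $r\downarrow0$ along which
$$r^{-2}w(z_0+r\sigma_0y)\to H(y):=F_0(e\cdot y)_+^2$$
locally uniformly. In particular $\sigma_0e\ne0$. Below, $r$ belongs to this sequence. For each $M$,
\begin{equation}\label{C1}
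r^{-2}w(\tilde z)-H(y)\to0,\qquad r^{-1}Vw(\tilde z)-\nabla H(y)\to0,
\end{equation}
uniformly over $|y|\le1$ and $|\tilde z-z_0-r\sigma_0y|\le Mr^2$. Indeed, smooth fit gives
$$r^{-2}w(\tilde z+r\sigma(\tilde z)y')-H(y+y')\to0$$
uniformly for $|y'|\le1$. For the first limit take $y'=0$. For the second, use \eqref{poisson} with radius $ar$, let $r\to0$, and then let $a\to0$.

{\bf Step 2.} \emph{A cone of monotonicity.} Fix a unit vector $e'$ with $e\cdot e'>0$. We claim that, for $r$ small enough, depending on $e'$,
\begin{equation}\label{dini}
\liminf_{h\downarrow0}\frac{w(z+h\xi)-w(z)}h\ge c\,(e\cdot e')\,rp
\end{equation}
whenever $z\in B(z_0,r^3)\setminus S_\lambda$ and $|\xi-\sigma_0e'|\le r$. Here we use the notation of Lemma \ref{lem:survival}, which applies because $w(z)\le Cr^3$.

Write $\tilde Z=Z_{\theta_r}$ and take $z'=z+h\xi$. Since $|\tilde Z-z_0|\le2r$, Lemma \ref{lem:survival} gives $\hE|D_{\theta_r}-h\sigma(\tilde Z)e'|\le Crh$. For fixed $z$, the variables $D_{\theta_r}/h$ are bounded in $L^2$. So the event $\{Z'_{\theta_r}\notin B(z_0,3r)\}$ contributes $o(h)$ to \eqref{twopoint}. Using \eqref{twopoint} with $\mu=\lambda$ and $\theta'=\theta_r$, the left side of \eqref{dini} is at least
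\begin{equation}\label{lower}
p\Big(\hE[e'\cdot Vw(\tilde Z)]-Cr\Lip(w;B(z_0,3r))-Cr^2\Big).
\end{equation}

By Lemma \ref{lem:survival}, the event $\{|\tilde Z-z_0-\sigma_0W_{\theta_r}|\le Mr^2\}$ has conditional probability at least $1-C/M$. On this event we use \eqref{C1} with $y=W_{\theta_r}/r$, together with the inequality $e'\cdot\nabla H\ge2(e\cdot e')H$ on the unit ball. Off the event we use $w(\tilde Z)\le r^2$ and $|Vw(\tilde Z)|\le Cr$. This gives
$$\hE[e'\cdot Vw(\tilde Z)]\ge\frac{2(e\cdot e')}r\,\hE w(\tilde Z)-r\Big(\frac CM+o(1)\Big),$$
uniformly in $z$. Recall that $\hE w(\tilde Z)\ge cr^2$. Choosing $M$ large and then $r$ small, \eqref{lower} and smooth fit give \eqref{dini}.

At points of $S_\lambda$, the left side of \eqref{dini} is non-negative. So $w$ is non-decreasing in all these directions $\xi$ within $B(z_0,r^3)$. With $e'=e$, this is property (ii) of Definition \ref{def:regular}.

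It also follows that every blow-up at $z_0$ is non-decreasing in every direction $e'$ with $e\cdot e'>0$. It is thus a non-decreasing function of $e\cdot y$. Being a global solution with $0$ on its free boundary, it equals $H$. By the compactness in Lemma \ref{lem:blowup}, property (i) follows.

{\bf Step 3.} \emph{Quadratic detachment.} Fix $r<|\sigma_0e|$ as in Step 2 for $e'=e$. Constants may now depend on $r$ and $z_0$. Let $z\notin S_\lambda$ be close to $z_0$. With $\xi=\sigma(z)e$, \eqref{dini} and \eqref{growth} give $p\le C|Vw(z)|\le C\sqrt{w(z)}$. By \eqref{twopoint} and Lemma \ref{lem:survival},
$$w(z)-w(z')\le Cp|z-z'|\le C\sqrt{w(z)}\,|z-z'|.$$
Hence $\sqrt w$ is Lipschitz near $z_0$, and $w\le C\dist(\cdot,S_\lambda)^2$ there.

For the reverse bound, use property (ii) to write $z=z_1+a\sigma_0e$ with $z_1\in\partial S_\lambda$ and $a>0$ small. Apply the first conditional estimate of Lemma \ref{lem:survival}, with radius $ar$, at points tending to $z_1$. It provides $z_2$ with $|z_2-z_1|\le ar$ and $w(z_2)\ge ca^2$. The vector $(z-z_2)/a$ is one of the directions $\xi$ of Step 2. Therefore $w(z)\ge ca^2\ge c\dist(z,S_\lambda)^2$.
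\end{proof}

\subsection{Proofs of the main results}\

\noindent\emph{Proof of Theorem \ref{thm:test}.}
Choose a cell with $z_0\in U$ and $\lambda$ in the interior of $J$. If $f(z_0)>\lambda$, choose it positive.

{\bf Step 1.} \emph{Smooth fit under {\rm(a)}.} Let $\eps_k\downarrow0$ satisfy $w_{\lambda+\eps_k}(z_0)\le M\eps_k^2$. Take $k$ large, $|z-z_0|\le\eps_k/(4\Lambda)$ and $\lambda\le\mu\le\lambda+\eps_k/2$. By \eqref{key},
$$M\eps_k^2\ge w_{\lambda+\eps_k}(z_0)-w_\mu(z)\ge\tfrac14\eps_k\,m_\mu(z).$$
So $m_\mu\le4M\eps_k$ on this ball. By \eqref{key} with equal parameters, $w_\mu$ is $4\Lambda M\eps_k$-Lipschitz there. Consequently
\begin{equation}\label{fit}
\lim_{\delta\downarrow0}\ \sup_{\lambda\le\mu\le\lambda+\delta}\Lip(w_\mu;B(z_0,\delta))=0.
\end{equation}

{\bf Step 2.} \emph{Regularity under {\rm(a)}.} Let $f(z_0)>\lambda$. By \eqref{fit}, Lemma \ref{lem:blowup} applies with $r_k=\eps_k$, both for $\lambda_k=\lambda$ and for $\lambda_k=\lambda+\eps_k$. Along a common subsequence we obtain global solutions $\Phi$ and $\Psi$, respectively. By \eqref{key}, there is $a>0$ such that
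\begin{equation}\label{dilate}
\Psi(y)\ge\Phi(y+h)\qquad\text{for all }y\in\R^{d'},\ |h|\le a.
\end{equation}

Suppose that $\{\Phi=0\}$ has empty interior. This set is convex by (F1), so it is Lebesgue null, and $\frac12\Delta\Phi=F_0$ everywhere. By Liouville's theorem, $\Phi$ is a quadratic polynomial with non-zero Hessian. By \eqref{dilate}, $\Psi>0$ everywhere, so $\frac12\Delta\Psi=F_0$ as well. Then $\Psi-\Phi$ is harmonic and non-negative, hence constant. But $\Phi(y+h)-\Phi(y)$ is unbounded above in $y$ for a suitable $|h|\le a$. This contradicts \eqref{dilate}. So $\Phi$ vanishes on an open set, and Lemma \ref{lem:thick} applies.

{\bf Step 3.} \emph{Condition {\rm(b)}.} Let $\mathcal C\subset S_\lambda$ be the truncated open cone, and let $Z_0=z_0$. As $t\downarrow0$, $(Z_t-z_0)/\sqrt t$ converges in law to $\sigma(z_0)W_1$. Hence $\liminf_{t\downarrow0}\PP(Z_t\in\mathcal C)>0$. By Blumenthal's law, $Z$ almost surely visits $\mathcal C$ at arbitrarily small times. Since $\mathcal C$ is open and $Z$ depends continuously on its starting point, $m_\lambda(z)\to0$ as $z\to z_0$. Smooth fit now follows from \eqref{key}.

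If $f(z_0)>\lambda$, blow-ups exist by Lemma \ref{lem:blowup}. They vanish on a non-empty open cone, so Lemma \ref{lem:thick} applies. \hfill$\square$

\medskip
\noindent\emph{Proof of Theorem \ref{thm:main}.}

{\bf Step 1.} \emph{Arrival points satisfy {\rm(a)}.} Fix a cell $(U,J)$ and a rational $q\ge0$. Restart $Z$ at time $q$, and measure time from $q$. Let $\bar\theta$ be the exit time from $2U$. The function
$$G(\lambda):=\E\Big[\I_{\{Z_0\in U\}}\int_0^{\bar\theta\wedge\tau_\lambda}e^{-t}\,dt\Big]$$
is bounded and non-decreasing on $J$. So it has a finite derivative at almost every $\lambda$. Fix such a $\lambda$, and let
$$A:=\{Z_0\in U,\ \tau_\lambda<\bar\theta,\ Z_{\tau_\lambda}\in U\}.$$
By the strong Markov property and \eqref{upper},
\begin{align*}
\frac{G(\lambda+\eps)-G(\lambda)}\eps&\ge\frac c\eps\,\E\big[e^{-\tau_\lambda}m_{\lambda+\eps}(Z_{\tau_\lambda});A\big]\\
&\ge\frac c\Lambda\,\E\Big[e^{-\tau_\lambda}\frac{w_{\lambda+\eps}(Z_{\tau_\lambda})}{\eps^2};A\Big].
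\end{align*}
By Fatou's lemma along $\eps=1/k$, the limit inferior in (a) is finite at $Z_{\tau_\lambda}$, almost surely on $A$.

Countably many sets $U\times\operatorname{int}J$ cover $O\times I$. Every arrival time is of the above form for one of these cells and some rational $q$, and every arrival point belongs to $\partial S_\lambda$. Also $f\ge\lambda$ on $S_\lambda$, by \eqref{super} for small times. Theorem \ref{thm:test} now gives (i) and (ii).

{\bf Step 2.} \emph{Points of zero cost.} Assume the hypotheses of (iii), and let $K\subset O$ be compact. After multiplying $f$ by a cut-off function equal to $1$ near $K$, Taylor's formula gives
\begin{equation}\label{taylor}
\E\sup_{t\le h}\big|f(Z_t)-f(z)-(\sigma^T\nabla f)(z)\cdot W_t\big|\le Ch,\qquad Z_0=z\in K,\ h\le1.
\end{equation}

Suppose that $z\in K\cap S_\lambda$, $f(z)=\lambda$ and $a:=(\sigma^T\nabla f)(z)\ne0$. Let $\gamma=2h$ if $a\cdot W_h<0$, and $\gamma=h$ otherwise. By \eqref{taylor},
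$$\E\int_0^\gamma(f(Z_t)-\lambda)\,dt=-\frac{|a|}{\sqrt{2\pi}}h^{3/2}+O(h^2).$$
Stopping also at the exit from a small fixed ball changes this by $O(h^2)$. For small $h$, this contradicts \eqref{super}. So $K\cap S_\lambda\cap\{f=\lambda\}$ is contained in $K':=K\cap\{\sigma^T\nabla f=0\}$.

Fix $T'<\infty$. The compact set $\mathcal T=\{t\le T':Z_t\in K'\}$ is almost surely Lebesgue null. Divide $[0,T']$ into intervals of length $h$, and let $N_h$ be the number of those that meet $\mathcal T$. Apply \eqref{taylor} at the first time of $\mathcal T$ in each of them. The Lebesgue measure of $\{f(Z_t):t\in\mathcal T\}$ then has expectation at most $Ch\,\E N_h$, which tends to $0$ with $h$. By Fubini's theorem, for almost every $\lambda$, the process almost surely does not visit $K'\cap\{f=\lambda\}$ before $T'$. Exhausting $O$ and letting $T'\to\infty$, we obtain (iii) from (ii). \hfill$\square$

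\medskip
\noindent\emph{Proof of Theorem \ref{thm:game}.}
Extend the coefficients beyond $[0,T]$ as Lipschitz functions. Apply Theorem \ref{thm:main} to the countably many families of Lemma \ref{lem:game} with rational $\lambda_1<\lambda_2$. On $\{s<\tau_\lambda^*<T\}$, the stopping point satisfies $v_\lambda=l<u$. It therefore lies in $\{v_{\lambda_2}<u\}$ for some rational $\lambda_2>\lambda$, and $\tau^*_\lambda-s$ is an arrival time for that family. The argument for the minimizer is the same, using the family $\mu\mapsto u-v_{-\mu}$ and the function $\tilde f$. \hfill$\square$

\section{Optimal stopping and semi-convex values}\label{sec:os}

Theorem \ref{thm:main} concerns arrivals from the continuation region. If the value is semi-convex, we can count \emph{all} visits of the unstopped diffusion to the singular set.

\begin{Assumption}\label{ass2}
The functions $b,\sigma,f$ are $C^{1,1}$ in $x$, locally uniformly in $(t,x)$. On $\{0<t<T,\ v_\lambda<u\}$, the value $v_\lambda$ is semi-convex in $x$, locally uniformly in $(t,x,\lambda)$.
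\end{Assumption}

Optimal stopping corresponds, for $\lambda$ in a bounded set, to a large constant $u$. In that case the semi-convexity is automatic if $\nabla_xb$ and $\nabla_x\sigma$ are uniformly Lipschitz in $x$, and $l(t,\cdot)$ and $g$ are uniformly semi-convex. Indeed, the expected pay-off of each stopping time is then semi-convex in $x$ with a common constant, and so is the supremum; compare \cite{Kr}.

\begin{Theorem}\label{thm:visits}
Let Assumptions \ref{ass} and \ref{ass2} hold, and fix $(s,x)$. For almost every $\lambda$ and every compact set $K$ of singular points of $v_\lambda-l$ in $(0,T)\times\R^d$,
$$\E\,\#\{t\in[s,T]:(t,X_t)\in K\}<\infty.$$
\end{Theorem}

\begin{Remark}{\rm
The number of visits need not be zero. Consider optimal stopping with $l=t^2/2$ and $g=l(T)$. For $-T<\lambda<-T/2$, the stopping set before the horizon is $\{t\le-2\lambda-T\}$. All its boundary points are singular, and a process started earlier crosses the boundary once, on its way \emph{out} of the stopping set.}
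\end{Remark}

\begin{proof}[Proof of Theorem \ref{thm:visits}]
By a countable covering, it suffices to fix a positive cell $(U,J)$ for one of the families of Lemma \ref{lem:game}, and to count visits to singular points in the closed ball $\frac12\overline U$, for $\lambda\in\operatorname{int}J$. Define
$$\Gamma(z):=\max\{\lambda\in J:w_\lambda(z)=0\},\qquad z\in U,$$
with $\Gamma(z)=\min J$ if the set is empty. By \eqref{key}, $\Gamma$ is $\Lambda$-Lipschitz. For $\lambda\in\operatorname{int}J$ we have $S_\lambda\cap U=\{\Gamma\ge\lambda\}$, so $\Gamma=\lambda$ on $\partial S_\lambda\cap U$. Extend $\Gamma$ to a bounded Lipschitz function on $\R^{1+d}$.

{\bf Step 1.} \emph{An estimate along segments.} We claim that there are constants $c_0,C_0>0$ with the following property. Let $z_0,z_1\in U$ have the same time coordinate, with $\eta:=|z_1-z_0|\le R/2$. Suppose that $z_0\in S_\lambda$ and $z_1\in S_{\lambda+\eps}$, where $\lambda,\lambda+\eps\in J$ and $\eps\ge C_0\eta^2$. Then
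\begin{equation}\label{segment}
z_a:=(1-a)z_0+az_1\in S_{\lambda+c_0a\eps},\qquad0\le a\le1.
\end{equation}

Let $\mu=\lambda+c_0a\eps$, with $c_0\le1$. Start $Z,Z^0,Z^1$ from $z_a,z_0,z_1$. Put $\vartheta=\theta\wedge\tau_\mu$ and $m=m_\mu(z_a)$, both defined for $Z$, and
$$D^i=Z^i-Z,\qquad\Xi=(1-a)D^0+aD^1,\qquad Q=(1-a)|D^0|^2+a|D^1|^2.$$
The $D^i$ have no time component, $\Xi_0=0$ and $Q_0\le a\eta^2$. For $\varphi=b,\sigma,f$, we have up to time $\vartheta$
$$\big|(1-a)\varphi(Z^0)+a\varphi(Z^1)-\varphi(Z)\big|\le C(|\Xi|+Q).$$
For $\varphi=w_\mu$, the expression inside the absolute value is at least $-C(|\Xi|+Q)$. Both bounds follow by expanding around $Z\in\overline{2U}$ with a gradient or a sub-gradient. Increments larger than $R$ are covered by the global Lipschitz bound.

By \eqref{flow} with $q=4$, and then \eqref{gronwall} with $q=2$,
$$\sup_{t\le\vartheta}(|\Xi_t|+Q_t)\le2Q_0+Y,\qquad\text{where }\E Y^2\le CQ_0^2m.$$
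By \eqref{escape} and the Cauchy--Schwarz inequality,
$$\E\big[(2Q_0+Y)(\vartheta+\I_{\{\tau_\mu>\theta\}})\big]\le CQ_0m.$$

Now apply \eqref{superprime} to $w_\lambda$ at $z_0$ and to $w_{\lambda+\eps}$ at $z_1$. Average with weights $1-a$ and $a$, and subtract \eqref{mart} for $w_\mu$ at $z_a$. On $\{\tau_\mu\le\theta\}$ the terminal terms contribute a non-negative amount. On the complement use $w_\lambda\ge w_\mu-C(\mu-\lambda)$ and $w_{\lambda+\eps}\ge w_\mu$. The result is
$$0\ge w_\mu(z_a)+\big(a\eps-C(\mu-\lambda)-Ca\eta^2\big)m.$$
The bracket is non-negative if $c_0$ is small and $C_0$ is large. This proves \eqref{segment}.

{\bf Step 2.} \emph{Singular points are critical for $\Gamma$ along the noise.} Let $z_0\in\frac12\overline U$ be singular for some $\lambda\in\operatorname{int}J$, and let $z_1=z_0+\sigma(z_0)y$ with $|z_1-z_0|<R/2$. Suppose that $\eps:=\Gamma(z_1)-\lambda>C_0|z_1-z_0|^2$. Then $z_1\ne z_0$. By \eqref{segment} and the Lipschitz bound on $\Gamma$, the set $S_\lambda$ contains the balls $B(z_a,c_0a\eps/\Lambda)$ for all small $a$. So $z_0$ is regular by Theorem \ref{thm:test}(b), a contradiction.

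Since $\Gamma$ is bounded, there is therefore a constant $C_1$ such that all these singular points belong to the compact set
$$\Sigma:=\big\{z\in\tfrac12\overline U:\ \Gamma(z+\sigma(z)y)\le\Gamma(z)+C_1|y|^2\ \text{for all }y\in\R^{d'}\big\}.$$

{\bf Step 3.} \emph{Counting the visits.} Return to the original process $Z_t=(t,X_t)$, $s\le t\le T$. Let $\alpha\le\beta\le T$ be stopping times with $Z_\alpha\in\Sigma$ on $\{\alpha<\beta\}$. Write
$$Z_\beta=Z_\alpha+\sigma(Z_\alpha)(W_\beta-W_\alpha)+N,\qquad Y=\sup_{\alpha\le t\le\beta}|Z_t-Z_\alpha|.$$
By \eqref{gronwall}, $\E Y^2\le C\E(\beta-\alpha)$. Hence
$$\E|N|\le C\,\E\big[(\beta-\alpha)(1+Y)+Y\sqrt{\beta-\alpha}\big]\le C\,\E(\beta-\alpha).$$
The definition of $\Sigma$ now gives
\begin{equation}\label{increment}
\E\big(\Gamma(Z_\beta)-\Gamma(Z_\alpha)\big)^+\le C_1\E|W_\beta-W_\alpha|^2+C\E|N|\le C\,\E(\beta-\alpha).
\end{equation}

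Let $\mathcal T=\{t\in[s,T]:Z_t\in\Sigma\}$, $h=2^{-j}(T-s)$, and
$$\alpha_k=T\wedge\inf\{t\ge s+kh:t\in\mathcal T\}.$$
Summing \eqref{increment} and using that $\Gamma$ is bounded, we get
$$\E\sum_k|\Gamma(Z_{\alpha_{k+1}})-\Gamma(Z_{\alpha_k})|\le C,$$
uniformly in $j$. The sets $\{\alpha_k\}_k$ increase with $j$, and every point of $\mathcal T$ is within $h$ of some $\alpha_k$. So the total variation of the continuous function $\Gamma(Z)$ on the compact set $\mathcal T$ has finite expectation.

Extend this function affinely across the gaps of $\mathcal T$. By Banach's indicatrix theorem, the variation of a continuous function is the integral over $\lambda$ of the number of times it takes the value $\lambda$. Therefore
$$\int_J\E\,\#\{t\in\mathcal T:\Gamma(Z_t)=\lambda\}\,d\lambda<\infty.$$
The integrand is finite for almost every $\lambda$. By Step 2, it dominates the expected number of visits to the singular points of $w_\lambda$ in $\frac12\overline U$.
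\end{proof}

\begin{thebibliography}{99}

\bibitem{BS} E. Bayraktar and M. S\^{\i}rbu, \emph{Stochastic Perron's method and verification without smoothness using viscosity comparison: obstacle problems and Dynkin games}, Proc. Amer. Math. Soc. \textbf{142} (2014), 1399--1412. Numbering as in arXiv:1112.4904.

\bibitem{Bo} D. Bowman, \emph{Hypoelliptic regularization in the obstacle problem for the Kolmogorov operator}, preprint.

\bibitem{C77} L. A. Caffarelli, \emph{The regularity of free boundaries in higher dimensions}, Acta Math. \textbf{139} (1977), 155--184.

\bibitem{C98} L. A. Caffarelli, \emph{The obstacle problem revisited}, J. Fourier Anal. Appl. \textbf{4} (1998), 383--402.

\bibitem{CPS} L. Caffarelli, A. Petrosyan, and H. Shahgholian, \emph{Regularity of a free boundary in parabolic potential theory}, J. Amer. Math. Soc. \textbf{17} (2004), 827--869.

\bibitem{CIL} M. G. Crandall, H. Ishii, and P.-L. Lions, \emph{User's guide to viscosity solutions of second order partial differential equations}, Bull. Amer. Math. Soc. \textbf{27} (1992), 1--67.

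\bibitem{DGV} T. De Angelis, F. Gensbittel, and S. Villeneuve, \emph{A Dynkin game on assets with incomplete information on the return}, Math. Oper. Res. \textbf{46} (2021), 28--60.

\bibitem{DP} T. De Angelis and G. Peskir, \emph{Global $C^1$ regularity of the value function in optimal stopping problems}, Ann. Appl. Probab. \textbf{30} (2020), 1007--1031.

\bibitem{DS} T. De Angelis and G. Stabile, \emph{On Lipschitz continuous optimal stopping boundaries}, SIAM J. Control Optim. \textbf{57} (2019), 402--436.

\bibitem{FRS1} A. Figalli, X. Ros-Oton, and J. Serra, \emph{Generic regularity of free boundaries for the obstacle problem}, Publ. Math. Inst. Hautes \'Etudes Sci. \textbf{132} (2020), 181--292.

\bibitem{FRS2} A. Figalli, X. Ros-Oton, and J. Serra, \emph{The singular set in the Stefan problem}, J. Amer. Math. Soc. \textbf{37} (2024), 305--389.

\bibitem{JKO} J. Jeon, T. Kim, and J. Oh, \emph{Kolmogorov obstacle problems: Euclidean free boundary regularity under a cone condition}, arXiv:2611.09428.

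\bibitem{Kr} N. V. Krylov, \emph{Controlled diffusion processes}, Springer, New York, 1980.

\bibitem{Mo} R. Monneau, \emph{On the number of singularities for the obstacle problem in two dimensions}, J. Geom. Anal. \textbf{13} (2003), 359--389.

\bibitem{Ny} K. Nystr\"om, \emph{Higher regularity of regular free boundaries for the Kolmogorov obstacle problem}, arXiv:2609.29676.

\bibitem{PSU} A. Petrosyan, H. Shahgholian, and N. Uraltseva, \emph{Regularity of free boundaries in obstacle-type problems}, Graduate Studies in Mathematics, vol. 136, Amer. Math. Soc., Providence, RI, 2012.

\bibitem{Sch} D. G. Schaeffer, \emph{An example of generic regularity for a non-linear elliptic equation}, Arch. Rational Mech. Anal. \textbf{57} (1974), 134--141.

\bibitem{Wh} P. Whittle, \emph{Multi-armed bandits and the Gittins index}, J. Roy. Statist. Soc. Ser. B \textbf{42} (1980), 143--149.

\end{thebibliography}

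\end{document}
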